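# Elicitable Risk Allocations and Multivariate Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk allocation of a multivariate Optimized Certainty Equivalent (OCE) is cash invariant and minimizes an expectation. We prove a converse. If a cash invariant allocation rule minimizes the expectation of a continuous function, then its values are risk allocations of a nontrivial, possibly nonconvex, multivariate OCE computed under an Esscher transform. The two rules coincide when the institutions are treated symmetrically, or when no part of the allocation can be determined separately from the rest. In the latter case we find all admissible objective functions. We also show that a convex Lipschitz objective is always an OCE objective, and we determine which permutation invariant shortfall allocations minimize an expectation.

**Keywords:** Multivariate risk measures, optimized certainty equivalent, risk allocations, elicitability, stochastic algorithms.

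## Introduction

A basic task of financial regulation is to decide how much capital each institution should hold. For a single position, the theory initiated by Artzner et al. (1999) produces a number. For a system with losses $X=(X_1,\dots,X_d)$ one needs a vector, called a risk allocation, and general frameworks were proposed by Feinstein et al. (2017) and Biagini et al. (2019). Two constructions are particularly tractable. The shortfall allocation of Armenti et al. (2018) minimizes the total capital $\sum_i m_i$ subject to $E[l(X-m)]\le0$, where $l$ is a loss function. Kaakaï, Matoussi and Tamtalini (2022a) extend the OCE of Ben-Tal and Teboulle (2007) and minimize instead
$$\sum_{i=1}^d m_i+E[l(X-m)].\tag{0.1}$$
Both allocations are cash invariant: a sure additional loss is charged entirely to the institution that incurs it.

The two constructions differ when it comes to computation. Problem (0.1) is solved by a stochastic gradient algorithm, whereas the algorithm of Kaakaï et al. (2022b) for the shortfall allocation also tracks a Lagrange multiplier. This leads one to ask which cash invariant allocations minimize $E[S(m,X)]$ for *some* function $S$. The property is called elicitability. It is also what makes regression and comparative backtesting possible (Gneiting, 2011).

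For $d=1$ the answer comes from Weber (2006), Bellini and Bignozzi (2015) and Delbaen et al. (2016). Under mild conditions, an elicitable monetary risk measure is the root of an equation $E[\psi(X-m)]=0$, and integrating $\psi$ gives (0.1). The *value* of the univariate problem has been studied by Embrechts et al. (2021) and axiomatized by Blier-Wong et al. (2026).

For $d\ge2$ a vector field need not be a gradient, and much less is known. Fissler and Ziegel (2016) describe the admissible functions $S$ for several given functionals, and Frongillo and Kash (2021) record the characterization of elicitable vectors as open. Fissler and Ziegel (2019) ask whether an equivariant functional has a function $S$ respecting its equivariance, and treat particular functionals. Fissler et al. (2019) leave open the elicitability of efficient cash invariant allocation rules, which include shortfall allocations.

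Our main result, Theorem 1.9, states that every elicitable allocation rule $A$ satisfies
$$A(X)+U=\operatorname*{argmin}_{m\in\mathbb R^d}\Big\{\sum_{i=1}^d m_i+\frac{E[e^{\kappa\cdot X}\,l(X-m)]}{E[e^{\kappa\cdot X}]}\Big\}$$
for some function $l$, vector $\kappa$ and linear subspace $U\ne\mathbb R^d$. One can take $U=\{0\}$ if $d\le2$, if $A$ is permutation invariant, or if $A$ is irreducible in the sense of Definition 1.4. In these three classes, elicitability is thus completely characterized. For other rules the theorem determines $A$ only modulo $U$, and we show that neither $U$ nor $\kappa$ can be removed.

The function $S$ is only assumed continuous. Its translates $S(m+v,x+v)$ have the same minimizers, but they may grow arbitrarily fast in $v$, so one cannot simply average them. We encode $S$ by a positive semidefinite solution of a linear differential system, and prove that the system then has an exponential positive semidefinite solution.

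Section 1 proves this representation. Section 2 determines the objective functions available to a stochastic gradient algorithm and treats shortfall allocations. Section 3 contains examples, and a technical proposition is proved in the Appendix.

## 1. Elicitable allocations and multivariate OCE

Throughout, $X$ is a bounded random vector of *losses*, and all functionals depend only on its law. Let $\mathcal M$ be the set of nonzero finite measures on $\mathbb R^d$ with compact support. Allocation rules are extended to $\mathcal M$ by normalizing the measure. We write $\mu_n\to\mu$ for weak convergence with supports in a common ball, and $\tau_v\mu$ for the image of $\mu$ under $x\mapsto x+v$.

Let $\mathcal D=C_c^\infty(\mathbb R^d)$, and let $\mathcal D_+\subset\mathcal M$ consist of its nonzero nonnegative elements. Derivatives are taken in the sense of distributions, with pairing $\langle\cdot,\cdot\rangle$. We write $(e_i)$ for the canonical basis and $\mathbf 1=\sum_ie_i$. For a matrix, $G\ge0$ and $G>0$ mean symmetric positive semidefinite and symmetric positive definite.

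**Definition 1.1.** An *allocation rule* assigns to each $X$ a nonempty convex set $A(X)\subset\mathbb R^d$, in such a way that:

1. $A(0)=\{0\}$, and $A(X+v)=A(X)+v$ for all $v\in\mathbb R^d$;
2. for each $r$, the union of the sets $A(X)$ with $|X|\le r$ is bounded.

It is *permutation invariant* if $A(\sigma X)=\sigma A(X)$ for every permutation $\sigma$ of the coordinates.

**Definition 1.2.** A *score* is a continuous function $S:\mathbb R^d\times\mathbb R^d\to\mathbb R$. Put $S(m,\mu)=\int S(m,x)\mu(dx)$. The score is *consistent* for $A$ if $A(\mu)\subset\operatorname{argmin}S(\cdot,\mu)$ for all $\mu\in\mathcal M$. If equality always holds, $S$ *elicits* $A$, and $A$ is *elicitable*.

**Definition 1.3.** For a continuous $l:\mathbb R^d\to\mathbb R$ and $\kappa\in\mathbb R^d$, the *tilted OCE allocation* is
$$A_{l,\kappa}(X)=\operatorname*{argmin}_m\Big\{\mathbf 1\cdot m+\frac{E[e^{\kappa\cdot X}l(X-m)]}{E[e^{\kappa\cdot X}]}\Big\}=\operatorname*{argmin}_m E[e^{\kappa\cdot X}\ell(X-m)],\tag{1.1}$$
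where $\ell(y)=l(y)-\mathbf 1\cdot y$.

**Example 1.** Following Kaakaï et al. (2022a), call $l$ a *loss function* if it is convex and nondecreasing, $l(0)=0$, and $l(y)>\mathbf 1\cdot y$ for $y\neq0$. Then $\ell$ is convex and coercive, so $A_{l,\kappa}$ is an elicitable allocation rule. Their allocation is $A_{l,0}$.

**Definition 1.4.** A linear subspace $U$ is *autonomous* for $A$ if $A(\mu+\nu)$ meets $U$ whenever $A(\mu)$ and $A(\nu)$ both do. The rule is *irreducible* if only $\{0\}$ and $\mathbb R^d$ are autonomous.

By cash invariance, autonomy says that $A$ modulo $U$ has convex level sets. This is the classical necessary condition for that part of the allocation to be elicitable on its own.

In the rest of this section, $A$ is an elicitable allocation rule. We will use three elementary facts.

* **(P1)** If $\mu_n\to\mu$ and $m_n\in A(\mu_n)$, then $(m_n)$ is bounded and its cluster points lie in $A(\mu)$.
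* **(P2)** If $S(\cdot,\mu)$ and $S(\cdot,\nu)$ have a common minimizer, then the minimizers of $S(\cdot,\mu+\nu)$ are exactly the common ones.
* **(P3)** If $a\in A(\mu)$, there are $\mu_n\in\mathcal D_+$ with $\mu_n\to\mu$, $a\in A(\mu_n)$ and $\operatorname{diam}A(\mu_n)\to0$.

The first follows from local boundedness of $A$ and continuity of the score, and the second is immediate. For the third, (P2) gives $A(\mu+\epsilon\delta_a)=\{a\}$. Mollify this measure, apply (P1), and translate slightly.

The next proposition is a form of Osband's principle (Osband, 1985; Fissler and Ziegel, 2016). Its usual hypotheses, differentiability and the existence of a first order condition, are here consequences of cash invariance. For $\phi\in\mathcal D_+$ put
$$S^\phi(m,x)=\int\phi(v)S(m+v,x+v)\,dv.$$
If $S$ is consistent for $A$, or elicits $A$, the same holds for $S^\phi$.

**Proposition 1.5.** *Let $\mathcal L=\{\mu\in\mathcal D_+:0\in A(\mu)\}$. There exist $H\in L^\infty_{\rm loc}(\mathbb R^d;\mathbb R^d)$ and $\mu_0\in\mathcal L$ such that, with*
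$$h_\eta(m)=\int H(x-m)\eta(x)\,dx,\qquad (M_\eta)_{ij}=\langle\partial_jH_i,\eta\rangle,$$
*the following hold.*

1. *$A(\mu)=\{h_\mu=0\}$ for $\mu\in\mathcal D_+$. Moreover $A(\mu_0)=\{0\}$ and $M_{\mu_0}=I$.*
2. *$\mathcal L$ spans $\{\eta\in\mathcal D:\langle H,\eta\rangle=0\}$, and $H_1,\dots,H_d$ is a basis of the space $\mathcal H$ of distributions vanishing on $\mathcal L$.*
3. *For every consistent $S$ and $\phi\in\mathcal D_+$ there is a smooth matrix function $g\ge0$ with*
$$\nabla S^\phi(m,\eta)=-g(m)h_\eta(m)\qquad(m\in\mathbb R^d,\ \eta\in\mathcal D).\tag{1.2}$$
*For at least one pair $(S,\phi)$ we have $g(0)>0$.*
4. *Conversely, a score satisfying (1.2) in place of $S^\phi$, with a smooth $g\ge0$, is consistent.*

The proof is in the Appendix. Note that the coefficient of $H_k$ in $f\in\mathcal H$ equals $\langle\partial_kf,\mu_0\rangle$. Below, $M_\mu$ always refers to $\mu\in\mathcal L$.

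Write $(\operatorname{curl}F)_{ij}=\partial_iF_j-\partial_jF_i$ and $(\kappa\wedge F)_{ij}=\kappa_iF_j-\kappa_jF_i$. Since (1.2) is a gradient in $m$ for every $\eta$, we have for each fixed $m$
$$\operatorname{curl}\big(g(m)H\big)=\sum_ie_i\wedge\big(\partial_ig(m)H\big).\tag{1.3}$$
We call any smooth solution $g$ of (1.3) a *weight*, and denote by $\mathcal C$ the cone of weights $g\ge0$. Translates of weights are weights. For a constant matrix $G$, the function $e^{\kappa\cdot m}G$ is a weight if and only if
$$\mathcal R(\kappa,G):=\operatorname{curl}(GH)-\kappa\wedge GH=0.\tag{1.4}$$

Pairing (1.3) with $\mu\in\mathcal L$ shows that $g(m)M_\mu$ is symmetric. In particular $g(m)$ is symmetric. A linear change of variables $x\mapsto Bx$ replaces $H$, $M_\mu$ and the values of $g$ by $BH(B^{-1}\cdot)$, $BM_\mu B^{-1}$ and $B^{-\top}gB^{-1}$. We may therefore normalize a positive definite value of a weight to $I$. In such *normalized coordinates*, the $M_\mu$ are symmetric and commute with all values of all weights.

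**Lemma 1.6.** *A subspace $U$ is autonomous if and only if $\mathcal H$ has a subspace of dimension $d-\dim U$ that is stable under $\partial_u$ for all $u\in U$. In that case this subspace is $\mathcal H_U=\{\xi\cdot H:\xi\perp U\}$, every $M_\mu$ preserves $U$, and*
$$A(\nu)+U=\{m:h_\nu(m)\in U\}\qquad(\nu\in\mathcal D_+).$$

*Proof.* If $\partial_u(\xi\cdot H)\in\mathcal H$, pairing with $\mu_0$ gives $\xi\cdot u=0$. So every stable subspace of $\mathcal H$ lies in $\mathcal H_U$. In finite dimension, stability under the $\partial_u$ is equivalent to stability under translations by $U$.

Suppose $\mathcal H_U$ is stable. Then $M_\mu U\subset U$, and the set $\{h_\nu\in U\}$ is invariant under $U$ and contains $A(\nu)$. For the reverse inclusion we may assume $h_\nu(0)\in U$. The maps $h_{(1-t)\mu_0+t\nu}$, $0\le t\le1$, send $U$ into $U$ and have uniformly bounded zeros. At $t=0$ there is one zero, with derivative $-I$. Thus $h_\nu|_U$ has nonzero Brouwer degree on large balls, and $A(\nu)$ meets $U$. This proves the formula. Autonomy follows for measures in $\mathcal D_+$, and then in general by (P3) and (P1).

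Suppose $U$ is autonomous, and take $\mu\in\mathcal L$ and $u\in U$. By (P1) and the implicit function theorem, $A(\mu_0+\epsilon\tau_u\mu)$ is a single point $\epsilon\langle H,\tau_u\mu\rangle+o(\epsilon)$ for small $\epsilon>0$. This point lies in $U$. Hence all translates of $\mathcal H_U$ by $U$ vanish on $\mathcal L$. They span a stable subspace of $\mathcal H$, which must be $\mathcal H_U$. ∎

We now look for exponential weights. Suppose first that, in normalized coordinates, $e_1$ is a common eigenvector of the $M_\mu$. Then $\partial_jH_1$ and $\partial_1H_j$ belong to $\mathcal H$ for $j\ge2$. The matrix $(\langle\partial_j\partial_kH_1,\mu_0\rangle)_{j,k\ge2}$ is symmetric, so after rotating the last $d-1$ coordinates,
$$\partial_jH_1=a_jH_1+\gamma_jH_j\qquad(j\ge2).\tag{1.5}$$

**Lemma 1.7.** *If the $\gamma_j$ are all nonnegative or all nonpositive, there is a weight $e^{\kappa\cdot m}G$ with $G\ge0$ and $G\ne0$.*

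*Proof.* Let $J=\{j\ge2:\gamma_j\ne0\}$ and $\Gamma=\operatorname{diag}(\gamma_j)_{j\in J}$. For $j\in J$ and $k\ge2$ outside $J$, (1.5) gives $\partial_kH_1=a_kH_1$ and $\partial_kH_j=a_kH_j$. The coefficient of $H_k$ in $\partial_1H_j$ is therefore $a_k\langle\partial_1H_j,\mu_0\rangle=0$. So $\partial_1H_J=bH_1+CH_J$ for some vector $b$ and matrix $C$.

For real $s$ outside the spectrum of $C$, define, in blocks corresponding to $\{1\}$, $J$ and the remaining indices,
$$G_s=\operatorname{diag}\big(1,\ \Gamma(C-s)^{-1},\ 0\big),\qquad \kappa(s)=\big(s,\ a_J-\Gamma(C-s)^{-1}b,\ (a_k)_k\big).\tag{1.6}$$
With $F=G_sH$, substitution gives $(\partial_1-s)F_j=(\partial_j-\kappa_j(s))F_1$ for all $j\ge2$. Thus the entries $(1,j)$ of $\mathcal R(\kappa(s),G_s)$ vanish, and its other entries are annihilated by $\partial_1-s$.

These entries lie in the fixed finite-dimensional space $\mathcal F=\mathcal H+\sum_i\partial_i\mathcal H$. Eigenfunctions of $\partial_1$ with distinct eigenvalues are independent, so the entries vanish for all but finitely many $s$. By continuity, (1.6) defines a weight whenever it makes sense. In particular $G_s$ is symmetric. Finally $-s\,\Gamma(C-s)^{-1}\to\Gamma$ as $|s|\to\infty$, so the sign assumption gives $G_s\ge0$ for a suitable $s$. ∎

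The next proposition is the main step.

**Proposition 1.8.** *There is always a weight $e^{\kappa\cdot m}G$ with $G\ge0$ and $G\neq0$.*

*Proof.* Use normalized coordinates and suppose that no such weight exists. Let $\Delta=\{G\ge0:\operatorname{tr}G=1\}$, and let $\mathcal E$ be the finite-dimensional space of antisymmetric arrays with entries in $\mathcal F=\mathcal H+\sum_i\partial_i\mathcal H$. On the open unit ball $B$, put $\Psi(\theta)=(1-|\theta|^2)^{-1}$. We claim that there is a map $\Xi$ into the dual of $\mathcal E$, smooth near $\overline B$, with
$$\Xi(\theta)\big[\mathcal R(\nabla\Psi(\theta),G)\big]\ge1\qquad(\theta\in B,\ G\in\Delta).\tag{1.7}$$
By a partition of unity, it suffices to construct $\Xi$ near each point of $\overline B$. At an interior point $\theta$, the compact convex set $\mathcal R(\nabla\Psi(\theta),\Delta)$ misses $0$, and a constant separating functional works nearby.

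Consider a boundary point $n$. For $\theta$ near $n$, write $e=\theta/|\theta|$. Then $\nabla\Psi(\theta)=te$, with $t\to\infty$ as $\theta\to n$ in $B$. Given $N>0$, put $N_e=(I-ee^\top)N(I-ee^\top)$ and
$$\Xi_{e,N}[\Omega]=-\sum_{i,j,k}e^{(i)}(N_e)_{jk}\langle\partial_k\Omega_{ij},\mu_0\rangle,$$
where $e^{(i)}$ are the coordinates of $e$. Since $M_{\mu_0}=I$ and $N_ee=0$,
$$\Xi_{e,N}[-te\wedge GH]=t\operatorname{tr}(N_eG)\ge0.$$
We next arrange that $\Xi(n)[\operatorname{curl}(nn^\top H)]=2$.

* Suppose $n$ is a common eigenvector of the $M_\mu$. In the coordinates of (1.5), $\Xi_{n,N}[\operatorname{curl}(nn^\top H)]=\sum_{j\ge2}N_{jj}\gamma_j$. By Lemma 1.7 some $\gamma_j$ is positive. Choose $N>0$ making the sum equal to $2$, and put $\Xi(\theta)=\Xi_{e,N}$.
* Otherwise some $nn^\top M_\mu$ is not symmetric. Then a functional $\Xi'[\Omega]=\langle\Omega_{ij},\mu\rangle$ is nonzero at $\operatorname{curl}(nn^\top H)$, and it vanishes on every $\kappa\wedge GH$. Put $\Xi(\theta)=\Xi_{e,I}+\lambda\Xi'$ with a suitable $\lambda$, and $N=I$.

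In both cases the left side of (1.7) equals
$$t\operatorname{tr}(N_eG)+\Xi(\theta)[\operatorname{curl}(GH)].$$
Suppose it were less than $1$ along sequences $\theta_k\to n$ and $G_k\to G$ in $\Delta$. Since $t\to\infty$, we would have $\operatorname{tr}(N_nG)=0$, hence $G=nn^\top$. The second term would then tend to $2$, a contradiction. This proves the claim.

Take $g\in\mathcal C$ with $g(0)>0$. For $R>0$ let $\chi(m)=e^{-R\Psi(m/R)}$ if $|m|<R$, and $\chi(m)=0$ otherwise. This function is smooth. Apply $\chi(m)\Xi(m/R)$ to (1.3) and integrate by parts in $m$:
$$0=\int\chi(m)\Big\{\Xi\big(\tfrac mR\big)\big[\mathcal R\big(\nabla\Psi(\tfrac mR),g(m)\big)\big]+\frac1R\sum_i(\partial_i\Xi)\big(\tfrac mR\big)\big[e_i\wedge g(m)H\big]\Big\}\,dm.$$
By (1.7), the right side is at least $(1-c/R)\int\chi\operatorname{tr}g$, with $c$ independent of $R$. This is positive for large $R$, a contradiction. ∎

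We can now prove the representation.

**Theorem 1.9.** *Let $A$ be an elicitable allocation rule. There exist a locally Lipschitz function $l$, a vector $\kappa$ and an autonomous subspace $U\ne\mathbb R^d$ such that*
$$A(X)+U=A_{l,\kappa}(X)\qquad\text{for all }X.$$
*One can take $U=\{0\}$ in each of the following cases:*

1. *$A$ is irreducible;*
2. *$d\le2$;*
3. *$A$ is permutation invariant. Then $l$ can be chosen symmetric and $\kappa$ proportional to $\mathbf 1$.*

*Within each of these classes, an allocation rule is therefore elicitable if and only if it is a tilted OCE allocation.*

*Proof.* Take a weight $e^{\kappa\cdot m}G$ as in Proposition 1.8, and let $U=\ker G$. By (1.4), $e^{-\kappa\cdot y}GH(y)$ is curl free. It is thus the gradient of a locally Lipschitz function $\ell$ with $\ell(0)=0$, and $\partial_u\ell=0$ for $u\in U$. It follows that $\partial_u(GH)=(\kappa\cdot u)GH$, so $U$ is autonomous by Lemma 1.6.

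The score $S(m,x)=e^{\kappa\cdot x}\ell(x-m)$ satisfies (1.2) with our weight, so it is consistent. Hence every point of $A(\mu)+U$ minimizes $S(\cdot,\mu)$.

Conversely, let $b$ minimize $S(\cdot,\mu)$. By (1.2) and Lemma 1.6, the set of minimizers of $S(\cdot,\tau_b\mu_0)$ is $b+U$. Consistency and (P2) give $A(\mu+\epsilon\tau_b\mu_0)\subset b+U$. Letting $\epsilon\to0$, we obtain $b\in A(\mu)+U$ from (P1). This proves the representation, with $l(y)=\ell(y)+\mathbf 1\cdot y$, and also case 1.

For cases 2 and 3 it suffices to solve (1.4) with $G>0$. Take $S^\phi$ with $g(0)>0$. If $d\le2$, let $G=g(0)$ and $F=GH$. For $d=1$ there is no equation. For $d=2$, (1.3) shows that $\partial_1F_2-\partial_2F_1$ lies in $\mathcal H$, so it has the form $\kappa_1F_2-\kappa_2F_1$.

In case 3, consider $\sum_\sigma S^\phi(\sigma m,\sigma x)$. Each term is a mollified consistent score, so the sum has a weight whose value $G$ at $0$ is positive definite. By (1.2), $F=GH$ satisfies $F(\sigma y)=\sigma F(y)$. By (1.3),
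$$\partial_iF_j-\partial_jF_i=\sum_kT_{ijk}F_k$$
for unique coefficients. They are antisymmetric in $(i,j)$ and invariant under relabelling of the coordinates. Exchanging $i$ and $j$ gives $T_{ijk}=0$ for $k\notin\{i,j\}$. Also $T_{ijj}=-T_{iji}=c$ is the same for all $i\ne j$. So (1.4) holds with $\kappa=c\mathbf 1$, and the resulting $\ell$ is symmetric. ∎

**Remark 1.10.**

1. Taking $X=0$ shows that $l(y)\ge\mathbf 1\cdot y$, with equality exactly on $U$. Convexity and monotonicity of $l$ are not asserted. They are obtained in the next section from assumptions on the score.
2. Suppose $e^{\kappa\cdot x}\ell(x-m)$ elicits $A$, with $\ell$ merely continuous. This score is proportional to its mollifications, so $e^{\kappa\cdot y}\nabla\ell=GH$ with $G\ge0$, and (1.4) holds. Moreover $G>0$, since $A(0)=\{0\}$ prevents $\ell$ from being constant in any direction.

## 2. Computational aspects

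Given independent copies $X_n$ of $X$ and step sizes $\epsilon_n$, a score leads to the stochastic gradient algorithm
$$m_{n+1}=m_n-\epsilon_n\nabla_mS(m_n,X_{n+1}).\tag{2.1}$$
For the objective (0.1) this is, up to a projection, the algorithm of Kaakaï et al. (2022a). We now ask which other objectives are available. Under the standard assumptions of stochastic subgradient methods there are none, whether or not the rule is irreducible.

**Theorem 2.1.** *Suppose $S$ elicits an allocation rule, and $S(\cdot,x)$ is convex and $L$-Lipschitz for every $x$. Then there are a loss function $l$ and a function $c$ such that*
$$S(m,x)=c(x)+L\big(\mathbf 1\cdot m+l(x-m)\big).$$

*Proof.* Fix $\phi\in\mathcal D_+$ and let $g$ be the weight of $S^\phi$. For fixed $\eta$, the vector $g(m)\langle H,\eta\rangle=-\nabla S^\phi(m,\tau_m\eta)$ is bounded in $m$. Hence $g$ is bounded. We show that it is constant.

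Fix $m_0$ and $u$, and put $\xi=\partial_ug(m_0)u$. The function $f=g(m_0)u\cdot h_{\mu_0}$ is bounded by the Lipschitz assumption. Writing $\partial_u^2S^\phi(m_0,\eta)\ge0$ for all translates $\eta$ of $\mu_0$ gives $\xi\cdot h_{\mu_0}\le-\partial_uf$. With $\mu_T=\int_0^T\tau_{tu}\mu_0\,dt$, it follows that
$$\xi\cdot h_{\mu_T}(m)\le2\sup|f|\qquad\text{for all }m\text{ and }T>0.\tag{2.2}$$

For a unit vector $w$, let $\sigma_w(x)$ be the slope at infinity of the convex function $S^\phi(\cdot,\tau_x\mu_0)$ in direction $w$. It is positive because this function has a unique minimizer. It is bounded and continuous in $x$ because $|\nabla S^\phi(m,\eta)|\le L\|\phi\|_1\|\eta\|_1$. The slope can be computed along any ray with direction $w$, so
$$\sigma_w(x+b)=-\lim_{R\to\infty}w\cdot g(Rw+b)\,h_{\mu_0}(Rw-x).$$
As a kernel in $(x,b)$, this is a pointwise limit of kernels of rank at most $d$. The translates of $\sigma_w$ therefore span a finite-dimensional space. So $t\mapsto\sigma_w(tu)$ is a bounded exponential polynomial, hence almost periodic. Being positive, it has infinite integral over $[0,\infty)$.

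The slopes at infinity of $S^\phi(\cdot,\mu_T)$ are $\int_0^T\sigma_w(tu)\,dt$. They are continuous in $w$ and increase to infinity with $T$, so their minimum $c_T$ over the unit sphere tends to infinity. By Dini's theorem, $|\nabla S^\phi(\cdot,\mu_T)|\ge c_T/2$ on all sufficiently large spheres. There we have $|h_{\mu_T}|\ge c_T/(2\sup|g|)$. On such spheres $h_{\mu_T}$ takes every direction, since it has nonzero degree by the proof of Lemma 1.6 with $U=\mathbb R^d$. This contradicts (2.2) unless $\xi=0$.

Thus $w\cdot\partial_ug(m_0)v$ is antisymmetric in $(u,v)$ and symmetric in $(v,w)$, which forces it to vanish. So $g$ is constant, and $S^\phi(m,x)-S^\phi(x,x)$ depends only on $x-m$. Letting $\phi\to\delta_0$ gives $S(m,x)=S(x,x)+\ell(x-m)$, where $\ell$ is convex, $L$-Lipschitz, zero at $0$ and positive elsewhere. Take $l(y)=\mathbf 1\cdot y+\ell(y)/L$. ∎

For irreducible rules we can describe all scores, with no convexity or growth assumption.

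**Theorem 2.2.** *Let $d\ge2$ and let $A$ be elicitable and irreducible. There are a set $\mathcal K\subset\mathbb R^d$ and locally Lipschitz functions $\ell_\kappa$, $\kappa\in\mathcal K$, zero at $0$ and positive elsewhere, with the following properties.*

1. *Each $e^{\kappa\cdot x}\ell_\kappa(x-m)$ elicits $A$.*
2. *Every consistent score has the form*
$$S(m,x)=S(x,x)+\int_{\mathcal K}e^{\kappa\cdot x}\ell_\kappa(x-m)\,\nu(d\kappa)\tag{2.3}$$
*for a unique nonnegative measure $\nu$.*
3. *Either $\mathcal K$ is a single point, or it is, in suitable affine coordinates, the arc*
$$\kappa(s)=\Big(s,\frac{a_2s}{s-\gamma_2},\dots,\frac{a_ds}{s-\gamma_d}\Big),\qquad s\in\mathcal I.\tag{2.4}$$
*Here the $a_j$ are nonzero, the $\gamma_j$ are nonzero and distinct, and $\mathcal I$ is the component of $0$ in $\mathbb R\setminus\{\gamma_2,\dots,\gamma_d\}$.*

*Proof.* By Theorem 1.9, $A=A_{l,\kappa_0}$. Replacing $A(\mu)$ by $A(e^{-\kappa_0\cdot x}\mu)$ preserves irreducibility and multiplies scores by $e^{-\kappa_0\cdot x}$, so we may assume $\kappa_0=0$. By Remark 1.10 and a linear change of variables, we may also assume $H=\nabla\ell$. Then $I$ is a weight and the coordinates are normalized. With $K_u=\partial_ug(m)$, equation (1.3) reads
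$$\partial_u(g(m)v\cdot H)-\partial_v(g(m)u\cdot H)=(K_uv-K_vu)\cdot H.\tag{2.5}$$
We first determine $\mathcal C$.

**Case 1: the $M_\mu$ have no common eigenvector.** We begin with an observation.

$(*)$ *If $V$ is invariant under the $M_\mu$ and $K_uv=K_vu$ for all $u,v\in V$, then $K_uv=0$ for all $u,v\in V$.*

Indeed, for two of the matrices $M,M'$ we have $MK_uv=K_uMv=K_{Mu}v$, and hence $MM'K_uv=K_{Mu}M'v=M'MK_uv$. So the $M_\mu$ preserve the span of the vectors $K_uv$ and commute on it. If this span were nonzero, it would contain a common eigenvector.

By (2.5) and $(*)$ with $V=\mathbb R^d$, a weight that vanishes at a point has zero derivative there. Thus $\nabla g(0)$ is a linear function of $g(0)$. By translation invariance $|\nabla g|\le c|g|$, with $c$ independent of $g$, and so $|g(m+v)|\le e^{c|v|}|g(m)|$. In particular the weights form a finite-dimensional space, and $\{g\in\mathcal C:\operatorname{tr}g(0)=1\}$ is a compact base of $\mathcal C$.

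Next, a nonzero $g\in\mathcal C$ is positive definite everywhere. Otherwise some $U=\ker g(m)$ is a proper nonzero subspace, and it is invariant under the $M_\mu$. Let $u\in U$ and $v\in\mathbb R^d$. By (2.5) and $(*)$, $K_u$ vanishes on $U$, so $K_uv\perp U$. Since $g\ge0$, the quadratic form of $K_v$ vanishes on $U$, so $K_vu\perp U$. Now (2.5) says that $\mathcal H_U$ is stable under $\partial_u$, contrary to irreducibility.

We conclude with an argument in the manner of Choquet and Deny (1960). Compactness and translation invariance give $g(m)\ge c'\operatorname{tr}g(m)\,I$ on $\mathcal C$, with $c'>0$. Hence $g(\cdot+v)\le c_vg$. If $g$ spans an extreme ray, its translates are thus proportional to it, and $g=e^{\kappa\cdot m}G$.

Each eigenspace of $G$ is invariant under the $M_\mu$, so it has dimension at least two. For $u,v$ in such a space, (2.5) and $\operatorname{curl}H=0$ give $(\kappa\cdot u)v=(\kappa\cdot v)u$. Therefore $\kappa=0$. Then $G-\lambda_{\min}(G)I$ is a singular element of $\mathcal C$, hence zero. So $\mathcal C=\mathbb R_+I$, and we put $\mathcal K=\{0\}$.

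**Case 2: there is a common eigenvector.** Use the coordinates of (1.5). All $\gamma_j$ are nonzero. Otherwise, with $J$ as in Lemma 1.7, the span of $H_1$ and $H_J$ would be stable under the derivatives in the remaining coordinates, contrary to irreducibility. This applies to every common eigenvector $\xi$, and gives
$$\partial_u(\xi\cdot H)\notin\mathbb R\,(\xi\cdot H)\qquad\text{for all }u\ne0.\tag{2.6}$$
(Pairing with $\mu_0$ reduces the claim to $u\perp\xi$, where it follows from (1.5).)

*The joint eigenspace $V$ containing $e_1$ is a line.* Suppose $\dim V\ge2$. Put $f=\partial_1H_1$ and $\mathcal F_1=\mathcal H\oplus\mathbb Rf$. For $u\in V$ and any $w$,
$$\partial_u(w\cdot H)=\partial_w(u\cdot H)\in(u\cdot w)f+\mathcal H.$$
Given $u\in V$, choose a unit vector $v\in V$ orthogonal to it. Then
$$\partial_uf\in\partial_v\partial_u(v\cdot H)+\partial_u\mathcal H\subset\partial_v\mathcal H+\partial_u\mathcal H\subset\mathcal F_1.$$
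So $\mathcal F_1$ is stable under $\partial_u$ for $u\in V$. The same then holds for the subspace $\mathcal F_2$ of elements of $\mathcal F_1$ all of whose first derivatives lie in $\mathcal F_1$. This subspace contains $u\cdot H$ for every $u\in V$.

Commuting operators on a real space of finite dimension at least two have an invariant plane. Such a plane in $\mathcal F_2$ contains a nonzero element $\xi\cdot H$ of the hyperplane $\mathcal H$. The derivatives of $\xi\cdot H$ lie in $\mathcal F_1$, and pairing them with $\mu_0$ and with $\mu\in\mathcal L$ gives $M_\mu\xi=\langle f,\mu\rangle\xi$. Since $\dim V\ge2$, some nonzero $u\in V$ satisfies $\partial_u(\xi\cdot H)\in\mathbb R(\xi\cdot H)$. This contradicts (2.6).

*All weights are diagonal.* Cross-differentiating (1.5) gives
$$(\gamma_j-\gamma_k)\partial_kH_j=a_k\gamma_jH_j-a_j\gamma_kH_k\qquad(j,k\ge2).$$
If $\gamma_j=\gamma_k$ with $j\ne k$, then $a_j=a_k=0$. Suppose some $a_j=0$, and let $J'=\{i\ge2:\gamma_i=\gamma_j\}$. Then $a$ vanishes on $J'$, and $\partial_kH_i\in\mathbb RH_i$ for $i\in J'$ and all $k\notin J'$, including $k=1$. This contradicts irreducibility. So the $a_j$ are nonzero and the $\gamma_j$ are distinct.

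A weight preserves the line $V$, so it has the form $g=\operatorname{diag}(p,G')$ with $p$ scalar. Taking $u=e_1$ in (2.5) yields
$$\partial_1G'=(G'-pI)\Gamma,\qquad(\partial_jp)_{j\ge2}=(pI-G')a.$$
The first equation shows that $G'\Gamma$ is symmetric. Hence $G'=\operatorname{diag}(q_2,\dots,q_d)$, and
$$\partial_1q_j=\gamma_j(q_j-p),\qquad\partial_jp=a_j(p-q_j).\tag{2.7}$$
In (1.6) we now have $C=\Gamma$ and $b=a$. This provides weights $e^{\kappa(s)\cdot m}G_s$, with $\kappa(s)$ given by (2.4) and $G_s=\operatorname{diag}(1,\gamma_j/(\gamma_j-s))$. They are positive definite exactly for $s\in\mathcal I$. Let $\mathcal K$ be the corresponding arc.

*Every $g\in\mathcal C$ is a mixture of these weights.* Fix $j$ and freeze all variables except $t=\gamma_jm_1$ and $z=a_jm_j$. By (2.7), the nonnegative functions $P=e^{-t-z}p$ and $Q=e^{-t-z}q_j$ satisfy
$$\partial_zP=-Q,\qquad\partial_tQ=-P\qquad\text{on }\mathbb R^2.$$
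Let $P_\infty(t)=\lim_{z\to\infty}P(t,z)$. For $t_1<t_2$ we have $Q(t_1,z)\ge\int_{t_1}^{t_2}P_\infty$, while $Q(t_1,\cdot)$ is integrable on $[0,\infty)$. Hence $P_\infty=0$ almost everywhere, and $P(t,z)=\int_z^\infty Q(t,\zeta)\,d\zeta$ for almost every $t$. As $Q$ is nonincreasing in $t$, so is $P$.

Thus $-\partial_t$ preserves the set of nonnegative solutions $(P,Q)$, and by symmetry so does $-\partial_z$. We now use Bernstein's theorem in two variables (Bochner, 1955): a smooth function on $\mathbb R^2$ with $(-\partial_t)^i(-\partial_z)^kP\ge0$ for all $i,k\ge0$ is the Laplace transform of a unique measure on $[0,\infty)^2$. Since $\partial_t\partial_zP=P$, this measure is carried by the points $(\lambda,1/\lambda)$, $\lambda>0$.

Put $s=(1-\lambda)\gamma_j$. We have shown that, as a function of $(m_1,m_j)$, the pair $(p,q_j)$ is a mixture of the functions
$$e^{sm_1+\kappa_j(s)m_j}\Big(1,\frac{\gamma_j}{\gamma_j-s}\Big),\qquad\frac{\gamma_j}{\gamma_j-s}>0.$$
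The measure representing $m_1\mapsto p(m)$ as a Laplace transform is unique, so it does not depend on $j$. It is therefore carried by $\mathcal I$, and it is multiplied by $e^{\kappa_j(s)\zeta}$ when $m_j$ increases by $\zeta$. This proves the mixture representation.

**Return to scores.** In both cases, each $g\in\mathcal C$ equals $\int_{\mathcal K}e^{\kappa\cdot m}G_\kappa\,\nu(d\kappa)$ for a unique $\nu$, where the $e^{\kappa\cdot m}G_\kappa$ are positive definite weights. The proof of Theorem 1.9 turns them into the functions $\ell_\kappa$ of assertion 1.

Let $S$ be consistent, put $D(m,x)=S(m,x)-S(x,x)$, and let $\nu_\phi$ represent the weight of $S^\phi$. For $m,x$ in a fixed cube, $e^{\kappa\cdot x}\ell_\kappa(x-m)$ and its Lipschitz constant in $m$ are at most a constant times $\operatorname{tr}G_\kappa\sum_ve^{\kappa\cdot v}$, where $v$ runs over the vertices. This bound is $\nu_\phi$-integrable. Hence
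$$D^\phi(m,x)=\int e^{\kappa\cdot x}\ell_\kappa(x-m)\,\nu_\phi(d\kappa),$$
because both sides vanish at $m=x$ and satisfy (1.2) with the same weight.

Put $\hat\phi(\kappa)=\int e^{\kappa\cdot v}\phi(v)\,dv$. From $(S^\phi)^\psi=(S^\psi)^\phi$ we get $\hat\psi\,\nu_\phi=\hat\phi\,\nu_\psi$, so $\nu=\nu_\phi/\hat\phi$ does not depend on $\phi$. For each $y$, it follows that $D(v-y,v)=\int e^{\kappa\cdot v}\ell_\kappa(y)\,\nu(d\kappa)$ for almost every $v$. The right side is convex in $v$ and finite almost everywhere, hence finite and continuous. This proves (2.3). Uniqueness of $\nu$ is uniqueness of Laplace transforms. ∎

**Corollary 2.3.** *Let $d\ge2$ and let $S$ elicit an irreducible rule. Suppose that, for one $y\ne0$, $S(x-y,x)-S(x,x)\le e^{o(|x|)}$ as $|x|\to\infty$. Then $S(m,x)=c(x)+\mathbf 1\cdot m+l(x-m)$ for some functions $c$ and $l$.*

*Proof.* The left side of the assumed inequality is the Laplace transform of $\ell_\kappa(y)\nu(d\kappa)$. It grows exponentially in some direction unless $\nu$ is concentrated at $0$. ∎

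Thus, for an irreducible rule, every objective of polynomial growth turns (2.1) into the OCE algorithm.

We turn to shortfall allocations. Let $d\ge2$, write $\bar y=\mathbf 1\cdot y/d$, and assume:

**$(\mathcal A_{\rm sf})$**

i. $l:\mathbb R^d\to\mathbb R$ is convex, nondecreasing and symmetric;

ii. $\inf l<0=l(0)$, and $l(y)>0$ whenever $\bar y=0$ and $y\ne0$.

Define
$$A^{\rm sf}(X)=\operatorname{argmin}\{\mathbf 1\cdot m:E[l(X-m)]\le0\}.$$
The assumptions give $\{l\le0,\ \bar y\ge0\}=\{0\}$, so the convex sets $\{l\le0,\ \bar y\ge-r\}$ are compact. If all $|X_i|\le r$, then $r\mathbf 1$ is feasible, and every feasible $m$ satisfies $l(-r\mathbf 1-m)\le0$. It follows that $A^{\rm sf}$ is an allocation rule.

**Theorem 2.4.** *Under $(\mathcal A_{\rm sf})$, the rule $A^{\rm sf}$ is elicitable if and only if*
$$l(y)=\varphi(\bar y)+e^{c\bar y}\,\psi(y-\bar y\mathbf 1)\tag{2.8}$$
*for some constant $c$ and functions $\varphi,\psi$.*

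*Proof.* Suppose $A^{\rm sf}$ is elicitable. The Lagrange conditions show that $l$ and $\partial_vl$, for $v\perp\mathbf 1$, vanish on $\mathcal L$. By Theorem 1.9, the components of $F=e^{k\bar y}\nabla\ell$ form a basis of $\mathcal H$, for some $k$ and some symmetric $\ell$.

By symmetry, $l=\beta\,\mathbf 1\cdot F$. The function $\partial_il-\partial_jl$ changes sign when $i$ and $j$ are exchanged, so it equals $\alpha(F_i-F_j)$, with the same $\alpha$ for all pairs. Both constants are nonzero by ii. Hence, for $v\perp\mathbf 1$,
$$\partial_vl=\beta(\partial_{\mathbf 1}-k)(v\cdot F)=\frac\beta\alpha(\partial_{\mathbf 1}-k)\partial_vl.$$
So $\partial_{\mathbf 1}\partial_vl=c\,\partial_vl$ with $c=k+\alpha/\beta$, which integrates to (2.8).

Conversely, assume (2.8), where we may take $\psi(0)=0$. Put
$$\ell(y)=\int_0^{\bar y}e^{(1-c)t}\varphi(t)\,dt+e^{\bar y}\psi(y-\bar y\mathbf 1),\qquad S(m,x)=e^{(c-1)\bar x}\ell(x-m).$$
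Write $m=\theta\mathbf 1+z$ with $z\perp\mathbf 1$. For fixed $\theta$, both $E[S(m,X)]$ and $E[l(X-m)]$ are increasing affine functions of $E[e^{c\bar X}\psi(X-\bar X\mathbf 1-z)]$. They thus have the same set $Z$ of minimizers in $z$. It is independent of $\theta$, and nonempty because $\psi$ is coercive. Moreover
$$\partial_\theta E[S(m,X)]=-e^{(c-1)\theta}E[l(X-m)].$$
For $z\in Z$, the function $\theta\mapsto E[l(X-m)]$ is convex and nonincreasing and takes both signs. It has a unique zero $\theta^*$, and both problems have the solution set $\theta^*\mathbf 1+Z$. ∎

**Remark 2.5.** The exponential loss $\sum_i(e^{\beta y_i}-1)+\alpha(e^{\beta\mathbf 1\cdot y}-1)$, with $\beta>0$ and $\alpha\ge0$, satisfies (2.8). The quadratic loss
$$\mathbf 1\cdot y+\tfrac12\sum_i(y_i^+)^2+\alpha\sum_{i<j}y_i^+y_j^+,\qquad0\le\alpha\le1,$$
of the type used by Armenti et al. (2018), does not. It depends only on $\bar y$ in the negative orthant, which would force $\psi$ to be constant. For continuous scores, the question of Fissler et al. (2019) therefore has a negative answer in general.

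## 3. Analysis of examples

### 3.1 A first example

For $d\ge2$ and parameters $\alpha,\beta_0,\dots,\beta_d\in(0,1)$, consider the loss function of CVaR type
$$l(y)=(1-\alpha)\sum_{i=1}^d\frac{y_i^+}{1-\beta_i}+\alpha\frac{(\mathbf 1\cdot y)^+}{1-\beta_0}.$$
Let $v_0=\mathbf 1$ and $v_i=e_i$. The Hessian of $l$ is $\sum_j\rho_jv_jv_j^\top$, where the $\rho_j$ are surface measures on distinct hyperplanes. They are independent modulo $\mathcal H$. Writing $\nabla\ell=GH$, Proposition 1.5 shows that the matrices $GM_\mu$ and $v_jv_j^\top$ have the same span.

Suppose a proper nonzero subspace $U$ were invariant under all $M_\mu$. Then each $v_j$ would lie in $U^\perp$ or in $GU$. Any $d$ of these $d+1$ vectors are independent, so the two subspaces contain at most $d$ of them in total, a contradiction.

Thus $A_{l,0}$ is irreducible and Case 1 applies: *up to a positive factor and a function of $x$, the OCE objective is the only score eliciting it.* For $\alpha=0$ the allocation is a vector of quantiles, which has an infinite-dimensional family of scores (Fissler and Ziegel, 2016). An arbitrarily small systemic term removes this freedom.

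By tilting, $A_{l,\kappa}$ has $\mathcal K=\{\kappa\}$. For $\kappa\ne0$ it is therefore not an untilted OCE allocation, and the Esscher transform is needed in Theorem 1.9.

### 3.2 Second example

Consider the exponential specification of Kaakaï et al. (2022a),
$$l(y)=\sum_{i=1}^d\frac{e^{\lambda_iy_i}-1}{\lambda_i}+\alpha e^{\lambda\cdot y},$$
with $d\ge2$, $\alpha>0$ and distinct $\lambda_i>0$. A translation of the argument achieves $A(0)=\{0\}$ and does not affect what follows. The space $\mathcal H$ consists of the functions $z_0+\sum_{i=1}^dz_ie^{\lambda_iy_i}+z_{d+1}e^{\lambda\cdot y}$ with
$$z_0+\sum_{i=1}^dz_i=0,\qquad z_{d+1}=\alpha\sum_{i=1}^d\lambda_iz_i.$$
Any two columns of this system are independent. So the elements of $\mathcal H$ that use only $n$ given exponents form a space of dimension $(n-2)^+$. The $d+2$ exponents $0,\lambda_ie_i,\lambda$ satisfy exactly one affine relation, and it involves all of them.

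Suppose $U\ne\{0\}$ is autonomous, of codimension $k\ge1$. Group the exponents by their projection on $U$, and let $n_1,\dots,n_N$ be the sizes of the groups with at least two members. The stable space $\mathcal H_U$ splits along the groups, and differences within a group lie in $U^\perp$. Hence
$$\sum_c(n_c-1)-1\le k\le\sum_c(n_c-2),$$
which forces $N=1$. This group is a proper subset of the exponents, so it is affinely independent and $k\ge n_1-1$, a contradiction. The rule is therefore irreducible.

The matrices $M_\mu$ span a space of dimension at most $(d+2)-d=2$ that contains $I$. They thus have a common eigenvector, and Case 2 applies. Both alternatives of Theorem 2.2 occur.

### 3.3 Third example

Let $d=3$ and
$$A(X)=\big(E[X_1],\ E[X_2],\ E[X_3]+\operatorname{Cov}(X_1,X_2)\big).$$
With $\Phi(y)=(y_1,y_2,y_3+y_1y_2)$ we have $\Phi(A(X))=E[\Phi(X)]$. So $|\Phi(x)-\Phi(m)|^2$ elicits $A$, and $H$ is a positive multiple of $\Phi$.

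If $A$ were a tilted OCE allocation, (1.4) would hold with some $G>0$. Its entry $(1,3)$ reads $Gw=G_{33}e_2$, where $w=\kappa_1e_3-\kappa_3e_1$. Then $w\cdot Gw=0$, so $w=0$ and $G_{33}=0$, a contradiction. The subspace $U$ in Theorem 1.9 is therefore needed already for three institutions.

## 4. Appendix: Proof of Proposition 1.5

For any score and $\eta\in\mathcal D$,
$$S^\phi(m,\eta)=\iint\phi(a-m)\,\eta(y-a+m)\,S(a,y)\,da\,dy.$$
So $S^\phi(m,\tau_v\eta)$ is smooth in $(m,v)$, and its derivatives are distributions in $\eta$. Fix a mollified score $\Sigma=S^\phi$ eliciting $A$.

**Step 1: a nondegenerate minimizer.** Let $r$ be the largest dimension of $\{\nabla\Sigma(m,\eta):\eta\in\mathcal D\}$. Suppose it is attained at $m_0$, with a basis given by $\eta_1,\dots,\eta_r\in\mathcal D_+$, and put $W=(\Sigma(\cdot,\eta_i))_{i\le r}$. If $r<d$, the level set of $W$ through $m_0$ contains a curve along which every $\Sigma(\cdot,\eta)$ is constant. Then $\Sigma(m,\cdot)=\Sigma(m_0,\cdot)$ for some $m\ne m_0$, contradicting $A(\delta_{m_0})=\{m_0\}$. So $r=d$, and $DW$ is invertible on an open ball $O$ around $m_0$.

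By (P1), there is $\mu\in\mathcal D_+$ such that $A(\mu_t)\subset O$ for $\mu_t=\mu+\sum_it_i\eta_i$ and all small positive $t_i$. On $O$,
$$\nabla\Sigma(m,\mu_t)=DW(m)^\top(t-\Theta(m)),\qquad\Theta=-DW^{-\top}\nabla\Sigma(\cdot,\mu).$$
By Sard's theorem we may take $t$ to be a regular value of $\Theta$. Every minimizer of $\Sigma(\cdot,\mu_t)$ then has a positive definite Hessian. There is only one, since $A(\mu_t)$ is convex.

Translating $\phi$, $\mu_t$ and the $\eta_i$, we obtain $\mu_0\ge c\sum_i\eta_i$, with $c>0$, such that $A(\mu_0)=\{0\}$ and $G_0=\nabla^2\Sigma(0,\mu_0)>0$. Define the distribution $H$ by
$$\langle H,\eta\rangle=-G_0^{-1}\nabla\Sigma(0,\eta).$$
It vanishes on $\mathcal L$, and the vectors $\langle H,\eta_i\rangle$ form a basis of $\mathbb R^d$.

**Step 2: the first order condition is sufficient.** Let $\mu\in\mathcal D_+$ satisfy $\langle H,\mu\rangle=0$, and put $\mu^t=(1-t)\mu_0+t\mu$. Let $t^*$ be the largest $t\in[0,1]$ with $0\in A(\mu^t)$. For small $t$, the minimizers lie in a ball where $\Sigma(\cdot,\mu^t)$ is strictly convex with critical point $0$. So $t^*>0$.

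Suppose $t^*<1$. For $z$ on a small sphere in $\mathbb R^{d+1}$, put $\eta_z=z_0(\mu-\mu_0)+\sum_{i\ge1}z_i\eta_i$. Then $\mu^{t^*}+\eta_z\in\mathcal D_+$, and $z\mapsto A(\mu^{t^*}+\eta_z)$ has a compact graph and nonempty convex values. By Cellina (1969), every neighbourhood of such a graph contains the graph of a continuous function. Applying the Borsuk–Ulam theorem to these functions and passing to the limit gives $z$ with
$$A(\mu^{t^*}+\eta_z)\cap A(\mu^{t^*}-\eta_z)\ne\emptyset.$$
By (P2) this intersection is $A(\mu^{t^*})$, which contains $0$. Hence $\langle H,\eta_z\rangle=0$, so $z_i=0$ for $i\ge1$. Then $0\in A(\mu^{t^*+|z_0|})$, a contradiction. Thus $\mu\in\mathcal L$, and cash invariance gives $A(\mu)=\{h_\mu=0\}$ for all $\mu\in\mathcal D_+$.

Now let $\eta\in\mathcal D$ satisfy $\langle H,\eta\rangle=0$, and take $\omega\in\mathcal D_+$ with $\omega\ge|\eta|$. Adding a linear combination of the $\eta_i$ and a large multiple of $\mu_0$, we can arrange that both $\omega$ and $\omega+\eta$ lie in $\mathcal L$. This proves assertion 2.

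**Step 3: $H$ is locally bounded.** Fix a ball $B$. By (P1), there is $\epsilon>0$ such that $A(\tau_v\mu_0+\epsilon\eta)$ lies within distance $1$ of $v$, for all $|v|\le1$ and all smooth probability densities $\eta$ supported in $B$. Kakutani's theorem, applied to $v\mapsto v-A(\tau_v\mu_0+\epsilon\eta)$, gives $|v|\le1$ with $\tau_v\mu_0+\epsilon\eta\in\mathcal L$. Hence
$$|\langle H,\eta\rangle|\le\epsilon^{-1}\max_{|v|\le1}|\langle H,\tau_v\mu_0\rangle|.$$
The bound is independent of $\eta$, so $H$ is a bounded function on $B$.

**Step 4: assertion 3.** For consistent $S$ and any $\phi$, the map $\eta\mapsto\nabla S^\phi(m,\tau_m\eta)$ vanishes on $\mathcal L$. By assertion 2 it equals $-g(m)\langle H,\eta\rangle$, which is (1.2). Testing with the $\eta_i$ shows that $g$ is smooth.

For $\mu\in\mathcal L$, the Hessian of $S^\phi(\cdot,\tau_m\mu)$ at its minimizer $m$ is $g(m)M_\mu$, so this matrix is $\ge0$. For the score $\Sigma$ we have $g(0)=G_0$ and $G_0=G_0M_{\mu_0}$. Hence $M_{\mu_0}=I$, and then $g\ge0$ for every consistent score. We also see that $G_0M_\mu\ge0$, so each $M_\mu$ is diagonalizable with nonnegative eigenvalues.

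**Step 5: assertion 4.** Let $S$ satisfy (1.2) with $g\ge0$. The matrix $g(m)M_\mu$ is a Hessian, hence symmetric. Let $N$ be a square root of $M_\mu$ that is a real polynomial in $M_\mu$. Then $g(m)M_\mu=N^\top g(m)N\ge0$.

We pass from this local condition to global minimality along a path of mixtures, as in Nau (1985) and Fissler and Ziegel (2019). Take $\nu_0,\nu_1\in\mathcal D_+$ and an open ball $O$ containing all the sets $A((1-t)\nu_0+t\nu_1)$, $0\le t\le1$. Let $\omega\in\mathcal D_+$ be positive on $\overline O+\operatorname{supp}\mu_0$, and put
$$\pi_t=(1-t)\nu_0+t\nu_1+\epsilon\omega.$$
For small $\epsilon$, (P1) gives $A(\pi_t)\subset O$ for all $t$. If $m\in A(\pi_t)$, then $\tau_{-m}\pi_t=c\mu_0+\mu'$ with $c>0$ and $\mu'\in\mathcal L$. So $-Dh_{\pi_t}(m)=cI+M_{\mu'}$ is invertible. The convex set $A(\pi_t)$ is thus a single point $m_t$, which depends smoothly on $t$.

Differentiate $\nabla S(m_t,\pi_t)=0$ and use $\pi_1=\pi_t+(1-t)(\nu_1-\nu_0)$. This gives
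$$\frac d{dt}S(m_t,\pi_1)=-(1-t)\,\dot m_t\cdot\nabla^2S(m_t,\pi_t)\,\dot m_t\le0.$$
Letting $\epsilon\to0$, we find $b'\in A(\nu_0)$ and $a'\in A(\nu_1)$ with $S(b',\nu_1)\ge S(a',\nu_1)$. Finally, given $\mu\in\mathcal M$, $a\in A(\mu)$ and $b\in\mathbb R^d$, let $\nu_0\to\delta_b$ and $\nu_1\to\mu$ as in (P3). We obtain $S(b,\mu)\ge S(a,\mu)$. ∎
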